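# On pointwise deconvolution near an edge

Claude

*Autonomous unpublished manuscript*

We consider estimating a function $f$ at a point from white noise observations of its convolution with a kernel whose Fourier transform decays exponentially. The function is smooth on an interval, and elsewhere it is at most bounded. We find the exact asymptotics of the minimax risk as a function of the distance from the point to the edge of the interval. Next to the edge there is a shadow, much wider than the usual bandwidth, in which no estimate improves asymptotically on Taylor extrapolation. At the edge this costs an iterated logarithmic factor for bounded functions, and it changes the exponent of the rate when no bound is imposed. We also find the shortest interval of smoothness that preserves the usual rate. Near an edge linear estimates cannot adapt to unknown smoothness, whereas a nonlinear rule can.

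*Keywords:* adaptive estimation; boundary effect; deconvolution; exact constants; group delay

## 1. Introduction

Let $f\in L_2(\mathbb R)$ be an unknown real function, and let $Kf$ denote its convolution with a known real kernel $K\in L_1(\mathbb R)$. We observe

$$
\mathrm dY(t)=(Kf)(t)\,\mathrm dt+\varepsilon\,\mathrm dW(t),\qquad t\in\mathbb R, \tag{1}
$$

where $W$ is the two-sided Wiener process. The function $f$ is smooth on an interval $D$, and outside $D$ we know only that $|f|\le M$. We ask how the accuracy of estimating $f(t_0)$ changes as $t_0\in D$ approaches an edge of $D$. If the Fourier transform $\hat K(\lambda)=\int K(t)\mathrm e^{-\mathrm i\lambda t}\mathrm dt$ decays polynomially, one-sided smoothing kernels preserve the rate of convergence. We study the case where $|\hat K(\lambda)|$ behaves like $\exp(-\gamma|\lambda|^\alpha)$.

In this case the data reveal the frequencies up to $\sigma=(\gamma^{-1}\ln\varepsilon^{-1})^{1/\alpha}$, and the usual minimax rate for smoothness $q$ is $\sigma^{-q}$ (Fan 1991; Efromovich 1997). Goldenshluger (1999) obtained this rate for the local classes just described, using a linear estimate whose bandwidth does not depend on $q$ ('direct tuning'). His theorem requires the distance from $t_0$ to the edge to be at least of order $\sigma^{-1/\beta}$, for a certain $\beta>1$. Later results on exact constants and adaptation, such as those of Butucea and Tsybakov (2008), Butucea and Comte (2009) and Lounici and Nickl (2011), concern globally smooth functions.

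Work on edges in deconvolution assumes that $f$ vanishes or is smooth beyond the edge; see Zhang and Karunamuni (2000), Delaigle and Gijbels (2006) and Goldenshluger *et al.* (2006). The noiseless counterpart of our problem is removal of the Gibbs phenomenon. There, Gottlieb and Shu (1997) and Tadmor (2007) give upper bounds for recovery on an interval of smoothness, and Batenkov (2015) obtains optimal rates for functions that are smooth on both sides of each jump. We know of no lower bound showing that one-sided smoothness is worth less than two-sided smoothness.

In this paper we determine the risk near an edge, including the constant. For fixed $M$ the answer is governed by the length $a\sim2q\ln\sigma/(\pi\sigma)$. At distance $\Delta$ from the edge, the minimax risk is asymptotically proportional to

$$
(a-\Delta)^q\quad\text{if }\Delta<a,\qquad\qquad \sigma^{-q}(1-a/\Delta)^{-q/2}\quad\text{if }\Delta>a .
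$$

We call the zone $\Delta<a$ the *shadow*. A single formula covers all $\alpha>0$ and all bounds $M=M_\varepsilon$, including $M=\infty$ when $\alpha<1$. We also treat intervals so short that their two edges interact, and we show that direct tuning fails near an edge. The position of the edge is taken as known, and the critical case $\Delta\sim a$ is not treated.

Section 2 explains the idea behind the estimates. The results are stated in Section 3 and proved in Section 4.

## 2. Construction of estimator

We work under the following assumptions.

**Assumption K.** *$\hat K(\lambda)\ne0$ for all $\lambda$, and $\ln|\hat K(\lambda)|\sim-\gamma|\lambda|^\alpha$ as $|\lambda|\to\infty$, where $\alpha,\gamma>0$.*

**Assumption F.** *For an integer $l\ge1$, numbers $1<p\le\infty$, $L>0$ and $0<M\le\infty$, and a closed interval or half-line $D$, the function $f\in L_2(\mathbb R)$ satisfies*

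$$
\|f^{(l)}\|_{L_p(D)}\le L,\qquad \|f\|_{L_\infty(\mathbb R)}\le M .
$$

Put $q=l-1/p$ and $1/p+1/p'=1$. The number $q$ determines $l$ and $p$, and we denote the class by $\mathcal F_q(L,M,D)$. On $D$ we use the continuous version of $f$. Let

$$
R=\inf_{\tilde f}\ \sup_{f\in\mathcal F_q(L,M,D)}\big[\mathrm E_f|\tilde f-f(t_0)|^2\big]^{1/2},
$$

where the infimum is over all estimates, and let $\Delta$ be the distance from $t_0\in D$ to the nearest endpoint of $D$. The parameters $q$ and $L$ are fixed. The interval $D$, the point $t_0$ and the bound $M$ may depend on $\varepsilon$, with $M$ bounded away from zero. Limits are taken as $\varepsilon\to0$.

As in Goldenshluger (1999), we use the linear functional strategy. If $\hat h(\lambda)=\hat\varphi(\lambda)/\hat K(-\lambda)$ is square integrable, then $\int h\,\mathrm dY$ is an unbiased estimate of $\int f\varphi$ with standard deviation $\varepsilon\|h\|_2$. The problem is to choose $\varphi$. Define

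$$
n=\ln\frac1\varepsilon,\qquad m=\ln\frac{M\sigma^q}{L},\qquad \bar\sigma=\Big(\frac{n+m}{\gamma}\Big)^{1/\alpha},\qquad w(u)=\min\{m,\ n(|u|^\alpha-1)_+\}.
$$

The following reasoning is only motivation. To exploit smoothness, $\varphi$ should be supported in $D$. Its component at frequency $\lambda$ can either be estimated, at a cost proportional to $\varepsilon/|\hat K(\lambda)|$, or discarded, at a cost proportional to $M$. One of these costs is acceptable if $|\hat\varphi(\lambda)|$ is at most about $\exp\{-w(\lambda/\sigma)\}$. By the gain–phase relation of Bode (1945), a one-sided filter with this attenuation delays the frequency $\lambda\in(-\sigma,\sigma)$ by at least

$$
\tau(\lambda)=\frac1\pi\int_{-\infty}^{\infty}\frac{w(u/\sigma)}{(u-\lambda)^2}\,\mathrm du=\frac{2\alpha\gamma}{\pi}\int_\sigma^{\bar\sigma}\frac{u^\alpha\,\mathrm du}{u^2-\lambda^2}. \tag{2}
$$

So at distance $\Delta$ from the edge only the frequencies with $\tau(\lambda)<\Delta$ should be usable. There are none if $\Delta$ is less than

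$$
a=\tau(0)=\frac{2\alpha\gamma}{\pi}\int_\sigma^{\bar\sigma}u^{\alpha-2}\,\mathrm du .
$$

For $\Delta>a$ we take a nearly optimal kernel with spectrum in the usable band, and correct it slightly so that its support lies in $D$. For $\Delta<a$ we estimate $f$ and its derivatives just outside the shadow, and extrapolate.

The correction uses the standard $\bar\partial$-method of Hörmander (1990). The matching lower bound starts from the duality between estimation and optimal recovery (Donoho 1994). Potential theory plays a related role in the study of fast decreasing polynomials (Ivanov and Totik 1990) and of stable extrapolation (Batenkov *et al.* 2019).

## 3. Pointwise deconvolution near an edge

Two classical constants appear. The first is the constant in Taylor's remainder,

$$
A_q=\Big\|\frac{t^{l-1}}{(l-1)!}\Big\|_{L_{p'}[0,1]}=\frac{(qp')^{-1/p'}}{(l-1)!}.
$$

The second is the least constant $B_q$ such that

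$$
|g(0)|\le B_q\|g^{(l)}\|_p\quad\text{for all real } g \text{ with } \hat g\in C_c^\infty(\mathbb R\setminus[-1,1]). \tag{3}
$$

For $p=2$ one has $B_q=\{\pi(2l-1)\}^{-1/2}$. For $p=\infty$, (3) is the Bohr–Favard inequality (see Hörmander 1954), and $B_q=\frac4\pi\sum_{j\ge0}(-1)^{j(l+1)}(2j+1)^{-l-1}$.

### 3.1. A single edge

The function $\tau$ increases from $a$ to infinity on $[0,\sigma)$. For $\Delta>a$, let $\Lambda\in(0,\sigma)$ be the root of $\tau(\Lambda)=\Delta$.

**Theorem 1.** *Let Assumptions K and F hold, let $a<\infty$, and let $|D|/a\to\infty$.*

(i) *If $\limsup\Delta/a<1$, then $R\sim A_qL(a-\Delta)^q$.*

(ii) *If $\liminf\Delta/a>1$, then $R\sim B_qL\Lambda^{-q}$.*

We give three special cases.

*Bounded functions.* If $m=o(n)$, then (2) gives $a\sim2m/(\pi\sigma)$ and, in case (ii), $\Lambda\sim\sigma\sqrt{1-a/\Delta}$. In particular, for fixed $D$ and fixed $M<\infty$, the risk at the edge is

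$$
R\sim A_qL\Big(\frac{2q}{\pi\alpha}\ln\ln\frac1\varepsilon\Big)^{q}\Big(\frac1\gamma\ln\frac1\varepsilon\Big)^{-q/\alpha}.
$$

The usual rate is therefore unattainable there.

*No bound outside $D$.* If $\alpha<1$ and $M=\infty$, the risk at the edge of a fixed interval is

$$
R\sim A_qL\Big(\frac{2\alpha\gamma}{\pi(1-\alpha)}\Big)^q\sigma^{-(1-\alpha)q}.
$$

The exponent of the rate is multiplied by $1-\alpha$.

*The Cauchy kernel.* If $\alpha=1$, $D$ is a half-line and $M=\varepsilon^{-s}$, then $a\to(2\gamma/\pi)\ln(1+s)$. Uniformly consistent estimation is impossible at any smaller fixed distance from the edge. At any larger distance the rate is $\sigma^{-q}$.

### 3.2. Two interacting edges

For $0\le k<1$ put

$$
\mathcal E(k)=\int_k^1\Big(\frac{u^2-k^2}{1-u^2}\Big)^{1/2}\mathrm du .
$$

This function decreases continuously from $1$ to $0$. Elliptic integrals of this kind also govern the eigenvalues of time and frequency limiting (Slepian 1965).

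**Theorem 2.** *Let Assumptions K and F hold with $D=[-d,d]$ and $m=o(n)$. Suppose that $m/(\sigma d)\to\mathcal E(k)$ for some $k\in(0,1)$, and that $|t_0|/d\to x_0$. Then*

$$
R\sim
\begin{cases}
A_qL\{(x_0-k)d\}^q, & k<x_0\le1,\\[1ex]
B_qL\,\sigma^{-q}\Big(\dfrac{1-x_0^2}{k^2-x_0^2}\Big)^{q/2}, & 0\le x_0<k.
\end{cases}
$$

The risk at the centre is non-increasing in $d$, and $k\to0$ as $\mathcal E(k)\to1$. Hence, for fixed $M<\infty$, the rate $\sigma^{-q}$ is attainable at the centre of $[-d,d]$ if and only if

$$
\liminf\frac{\sigma d}{q\ln\sigma}>1 .
$$

This is the sharp form of the restriction on $d$ in condition (18) of Goldenshluger (1999).

For fixed $M<\infty$, Theorems 1 and 2 also give the error of optimal recovery of $f(t_0)$ from exact values of $\hat f$ on $[-\sigma,\sigma]$; see the end of Section 4.3.

### 3.3. Adaptation

Let $D=[0,d]$, and let $d$, $L$ and $M<\infty$ be fixed. Put $a_1=2\ln\sigma/(\pi\sigma)$ and $t_0=\theta a_1$, with fixed $\theta\ge0$. Write $\mathcal F_q=\mathcal F_q(L,M,D)$. By Theorem 1, the minimax risk on $\mathcal F_q$ is asymptotic to $LR_q$, where

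$$
R_q=\begin{cases}A_q\{(q-\theta)a_1\}^q,&q>\theta,\\ B_q\sigma^{-q}(1-q/\theta)^{-q/2},&q<\theta.\end{cases}
$$

Smoother classes have wider shadows, and a linear estimate must respect the widest one.

**Theorem 3.** *Let Assumption K hold.*

(i) *Let $q'>\max(q,\theta)$. If a linear estimate $\int h_\varepsilon\,\mathrm dY$ has maximal risk at most $\sigma^{-q'+o(1)}$ on $\mathcal F_{q'}$, then its maximal risk on $\mathcal F_q$ is at least*

$$
(1+o(1))\,A_q\min(L,Md^{-q})\{(q'-\theta)a_1\}^q .
$$

(ii) *For every finite set $Q\subset(0,\infty)\setminus\{\theta\}$ there is one estimate, not depending on $L$, $M$ or $d$, whose maximal risk on $\mathcal F_q$ is $O(R_q)$ for every $q\in Q$, and is asymptotic to $LR_q$ for every non-integer $q\in Q$.*

Thus, if $q<\theta<q'$, a linear estimate that is rate optimal on $\mathcal F_{q'}$ loses a factor of order at least $(\ln\ln\varepsilon^{-1})^q$ on $\mathcal F_q$. At the edge itself, letting $q'\to\infty$ shows that no linear estimate is rate optimal for all $q$. The estimate in (ii) is a variant of the scheme of Lepskii (1991) and of the interval rule that Goldenshluger (1999) used for polynomially decaying $\hat K$.

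## 4. Proofs

The letters $C$ and $c$ denote positive constants independent of $\varepsilon$, and $\varepsilon$ is assumed small. We write $z=x+\mathrm iy$ and $\psi^\vee(z)=\int \mathrm e^{\mathrm izt}\psi(t)\,\mathrm dt$. The *spectrum* is the support of the Fourier transform, and $\mathscr S$ is the Schwartz class. We fix a probability density $\beta\in C_c^\infty(0,1)$, and note that $\operatorname{Re}\beta^\vee(z)>0$ for $|x|\le1$.

### 4.1. Rescaling and potentials

By translation and reflection we may assume that $D\subset[0,\infty)$ and that the endpoint nearest to $t_0$ is $0$. Write $f(t)=L\sigma^{-q}g(\sigma t)$, $J=\sigma D$ and $s_0=\sigma\Delta$. Then $R_*=\sigma^qR/L$ is the minimax risk for $g(s_0)$ under the constraints

$$
\|g^{(l)}\|_{L_p(J)}\le1,\qquad\|g\|_\infty\le\mathrm e^m .
$$

We have $\|Kf\|_2/\varepsilon=\|S\hat g\|_2$, where $S(u)=(2\pi)^{-1/2}L\sigma^{-q-1/2}\varepsilon^{-1}|\hat K(\sigma u)|$. The unbiased linear estimate of $\int\varphi g$ has standard deviation $(2\pi)^{-1}\|\hat\varphi/S\|_2$. Assumption K gives, uniformly in $u$,

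$$
\ln S(u)=n(1-|u|^\alpha)+o(n)(1+|u|^\alpha). \tag{4}
$$

We prove Theorems 1 and 2 together. It suffices to do so along a subsequence of any given sequence $\varepsilon\to0$.

*Case I* (Theorem 1). Put $N=\sigma a$ and $k=1$. Then

$$
N=\frac2\pi\int_1^\infty\frac{\mathrm dw(s)}s\ge\frac{w(2)}\pi\to\infty .
$$

By (2), $\tau(\sigma x)/a$ is the average of $(1-s^2x^2)^{-1}$ with respect to a probability measure on $0\le s\le1$. Along a subsequence these measures converge weakly, so $\tau(\sigma x)/a\to T(x)$ locally uniformly on $(-1,1)$. Here $T(0)=1$, and on $[0,1)$ the function $T$ is either constant or strictly increasing.

*Case II* (Theorem 2). Put $N=\sigma d\to\infty$ and

$$
T(x)=1-\Big(\frac{k^2-x^2}{1-x^2}\Big)^{1/2},\qquad|x|<k.
$$

In both cases we may assume that $s_0/N\to\xi\in[0,\infty]$. For $\xi>T(0)$ let

$$
\rho=\sup\{x\in[0,k):T(x)<\xi\}.
$$

Then $T(x)<\xi$ for $|x|<\rho$, and $T(x)>\xi$ for $\rho<|x|<k$. In Case I it follows that $\Lambda/\sigma\to\rho$. In Case II, $\xi=1-x_0$ and $\rho^2=(k^2-x_0^2)/(1-x_0^2)$. Both theorems therefore reduce to

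$$
\begin{aligned}
N^{-q}R_*&\to A_q(T(0)-\xi)^q&&\text{if }\xi<T(0),\\
R_*&\to B_q\rho^{-q}&&\text{if }\xi>T(0).
\end{aligned}\tag{5}
$$

For a continuous $v\ge0$, let

$$
Pv(z)=\frac{|y|}\pi\int\frac{v(u)\,\mathrm du}{(u-x)^2+y^2},
$$

with $Pv=v$ on the real axis.

**Lemma 1.** *For every $\kappa\ne1$ close to $1$ there are a number $k_\kappa$, a continuous function $T_\kappa$ on $(-k_\kappa,k_\kappa)$, and an even function $v\ge0$ depending on $\varepsilon$, with the following properties. As $\kappa\to1$, we have $k_\kappa\to k$ and $T_\kappa\to T$ locally uniformly. Moreover:*

(i) *$v=0$ on $[-k_\kappa,k_\kappa]$, and $Pv(z)/(N|y|)\to T_\kappa(x)$ as $\varepsilon\to0$ and $y\to0$, locally uniformly in $|x|<k_\kappa$.*

(ii) *Let $\kappa<1$. Then $v(u)\to\infty$ for $|u|>k_\kappa$. If $\psi\in L_1$ is supported in $\kappa^{-1}J$ and $|\psi^\vee(u)|\le\exp\{-w(\kappa^{1/2}u)\}$ on $\mathbb R$, then $|\psi^\vee(z)|\le\exp\{-Pv(z)\}$ for $y\ge0$.*

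(iii) *Let $\kappa>1$. Then $v(u)\ge w(\kappa u)$, and $|Pv(z)-Pv(z')|\le CN|z-z'|^{1/2}$ for $|z-z'|\le1$. The function $\mu N|y|-Pv(z)$ is subharmonic in $\mathbb C$, for every large constant $\mu$ in Case I, and for $\mu=1/\kappa$ in Case II.*

**Proof.** *Case I.* For $\kappa<1$ take

$$
v(u)=w(\kappa u),\qquad k_\kappa=1/\kappa,\qquad T_\kappa(x)=\kappa T(\kappa x).
$$

For $\kappa>1$ choose a probability density $\beta_1\in C_c^\infty(\kappa,\kappa^2)$ and take

$$
v(u)=\int w(su)\beta_1(s)\,\mathrm ds,\qquad k_\kappa=\kappa^{-2},\qquad T_\kappa(x)=\int sT(sx)\beta_1(s)\,\mathrm ds .
$$

Locally uniformly in $|x|<k_\kappa$,

$$
\frac{Pv(z)}{|y|}=\frac{1+O(y^2)}\pi\int\frac{v(u)\,\mathrm du}{(u-x)^2},
$$

so (i) follows from (2). The first claim in (ii) is clear. The second is the Poisson inequality for the logarithm of the modulus of a bounded analytic function.

For (iii), monotonicity of $w$ gives $v\ge w(\kappa\,\cdot)$. Write $v(u)=\int_1^\infty\Psi(u/s)\,\mathrm dw(s)$, where $\Psi(u)=\int_{1/|u|}^\infty\beta_1$. Since $1-\Psi\in C_c^\infty$, the function $P\Psi$ is Lipschitz on $\mathbb C$. Hence $Pv$ has Lipschitz constant at most $C\int s^{-1}\mathrm dw(s)\le CN$. The Laplacian of $\mu N|y|-Pv$ is the measure on $\mathbb R$ with density $2\{\mu N-\partial_yPv(x+\mathrm i0)\}$, which is positive for large $\mu$.

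*Case II.* Define $k'\in(0,1)$ by $\mathcal E(k')=\kappa^3\mathcal E(k)$. In the upper half-plane let

$$
\vartheta(z)=\Big(\frac{k'^2-z^2}{1-z^2}\Big)^{1/2},\quad\operatorname{Re}\vartheta>0,\qquad \Theta(z)=\operatorname{Im}\int_0^z\vartheta(\zeta)\,\mathrm d\zeta ,
$$

and extend $\Theta$ by $\Theta(\bar z)=\Theta(z)$. This function is uniformly Hölder continuous of order $1/2$ at distances up to $1$. On the real axis it is even, vanishes for $|u|\le k'$, is negative elsewhere, and equals $-\mathcal E(k')$ for $|u|\ge1$.

The Laplacian of $\Theta$ is the measure $2\operatorname{Re}\vartheta(x+\mathrm i0)\,\mathrm dx$ on $\mathbb R$. Thus $\Theta$ is subharmonic, and it is harmonic off the set $E=\{u\in\mathbb R:|u|\le k'\text{ or }|u|\ge1\}$. Since $\vartheta=1+O(z^{-2})$ at infinity, $\Theta-|y|$ is bounded, and so it is the Poisson integral of its boundary values. Taking $v(u)=-N\kappa^{-2}\Theta(\kappa u)$, we obtain

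$$
N|y|/\kappa-Pv(z)=N\kappa^{-2}\Theta(\kappa z). \tag{6}
$$

For $|u|\ge1/\kappa$ we have $v(u)=\kappa N\mathcal E(k)\sim\kappa m$. These facts give (i), with $k_\kappa=k'/\kappa$ and $T_\kappa(x)=\{1-\vartheta(\kappa x)\}/\kappa$. They also give (iii) and the first claim in (ii).

Now let $\psi$ be as in (ii), so that it is supported in $[0,2N/\kappa]$. The function

$$
\ln|\mathrm e^{-\mathrm iNz/\kappa}\psi^\vee(z)|-N\kappa^{-2}\Theta(\kappa z)
$$

is bounded above, and is subharmonic off $\kappa^{-1}E$. It is non-positive on $\kappa^{-1}E$, because $m=o(n)$ implies $w(\kappa^{1/2}u)=m\ge v(u)$ for $|u|\ge1/\kappa$. By the extended maximum principle (Ransford 1995, Section 3.6) it is non-positive everywhere. Together with (6), this proves (ii). □

### 4.2. Proof of the upper bounds in Theorems 1 and 2

We use the following result (Hörmander 1990, Theorem 4.4.2). If $V$ is subharmonic in $\mathbb C$ and $\int|\psi|^2\mathrm e^{-2V}<\infty$, then the equation $\bar\partial U=\psi$ has a solution with

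$$
\int_{\mathbb C}\frac{|U|^2\mathrm e^{-2V}}{(1+|z|^2)^2}\le\int_{\mathbb C}|\psi|^2\mathrm e^{-2V}. \tag{7}
$$

**Lemma 2.** *Let $s_1/N\to\xi_1<\infty$, with $\xi_1\le1$ in Case II. Let $0<b<k$ and $T(b)<\xi_1$, and let $G$ be real with $\hat G\in C_c^\infty(-b,b)$. Then there are real functions $\varphi\in C_c^\infty$ and $\Gamma\in\mathscr S$ such that $\varphi$ is supported in $J\cap[0,CN]$ and*

$$
\varphi(s_1+\cdot)=G+\Gamma^{(l+1)},\qquad\max_{j\le l+1}\|\Gamma^{(j)}\|_\infty\le CN^{-2}. \tag{8}
$$

*For $0\le j\le l$, the functional $\int\varphi^{(j)}g$ has a linear estimate with standard deviation at most $\mathrm e^{-cn}$ and bias at most $CN^{-2}\mathrm e^{-m}\|g\|_\infty$. The bias is zero if $m=\infty$.*

**Proof.** Choose $\kappa>1$ close to $1$, and then $\mu$ as in Lemma 1(iii), so that

$$
b<k_\kappa,\qquad \kappa b<1,\qquad \max_{|x|\le b}T_\kappa(x)<\min(\xi_1,2\mu-\xi_1).
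$$

The function $V(z)=\mu N|y|-Pv(z)+(s_1-\mu N)y$ is subharmonic. By Lemma 1(i), $V\ge cN|y|$ on a fixed rectangle $|x|\le b$, $|y|\le y_0$.

Take $\chi_0\in C_c^\infty(-y_0,y_0)$ equal to $1$ near zero, and set

$$
\Phi(z)=\chi_0(y)\sum_{j=0}^{l+7}(G^\vee)^{(j)}(x)\frac{(\mathrm iy)^j}{j!},\qquad\psi(z)=\frac{\bar\partial\Phi(z)}{z^{l+1}\beta^\vee(z)},
$$

with $\psi=0$ outside the rectangle. Since $|\bar\partial\Phi|\le C|y|^{l+7}$, we have

$$
|\psi|\mathrm e^{-V}\le C|y|^6\mathrm e^{-cN|y|}\le CN^{-6}.
$$

Let $U$ be given by (7). On a disc of radius $N^{-2}$ the oscillation of $V$ is bounded, by Lemma 1(iii). On such a disc $U$ is the sum of an analytic function and the Cauchy transform of the restriction of $\psi$, and the latter is at most $2N^{-2}$ times the supremum of $|\psi|$ over the disc. The mean value inequality therefore gives

$$
|U(z)|\le CN^{-4}(1+|z|)^2\mathrm e^{V(z)}. \tag{9}
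$$

The function $F=\Phi-z^{l+1}\beta^\vee U$ is entire. For fixed $\varepsilon$ and every $j$, it is $O(|z|^{-j}\mathrm e^{s_1y})$ in the upper half-plane and $O(|z|^{-j}\mathrm e^{(2\mu N+1-s_1)|y|})$ in the lower one. By the Paley–Wiener theorem, $F=\varphi(s_1+\cdot)^\vee$ with $\varphi$ smooth and supported in $[0,2\mu N+1]$. This interval lies in $J$ in both cases.

On the real axis, $F-G^\vee=-u^{l+1}\beta^\vee U$ belongs to $\mathscr S$ and vanishes to order $l+1$ at zero. Hence $\varphi(s_1+\cdot)=G+\Gamma^{(l+1)}$, where $\Gamma\in\mathscr S$ and $\Gamma^\vee$ is a unimodular multiple of $\beta^\vee U$. By (9),

$$
|\hat\Gamma(u)|\le CN^{-2}(1+|u|)^{-2l-3}\mathrm e^{-w(\kappa u)}. \tag{10}
$$

The function $U$ is analytic near $\{|x|\ge b\}$. Cauchy's inequality on discs of radius $N^{-2}$ shows that the derivative of $\hat\Gamma$ also obeys (10) for $|u|\ge b$. Taking real parts of $\varphi$ and $\Gamma$ preserves these bounds, and (8) follows.

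Put $\bar u=\bar\sigma/\sigma$. Let $\Xi$ be a smooth even function, equal to $1$ for $|u|\le\kappa^{-1}$ and to $0$ for $|u|\ge\kappa^{-1/2}$. Define $\varphi_j$ by

$$
\hat\varphi_j(u)=\Xi(u/\bar u)(\mathrm iu)^j\hat\varphi(u),
$$

so that $\varphi_j=\varphi^{(j)}$ if $m=\infty$. We use the unbiased estimate of $\int\varphi_jg$.

For $|u|\ge\bar u/\kappa$ we have $\hat G(u)=0$ and $w(\kappa u)=m$. Apply the inequality $\|\phi\|_1\le C(\|\hat\phi\|_2+\|(\hat\phi)'\|_2)$ to $\phi=(\varphi^{(j)}-\varphi_j)(s_1+\cdot)$. It gives $\|\varphi^{(j)}-\varphi_j\|_1\le CN^{-2}\mathrm e^{-m}$, which is the bound on the bias.

On the support of $\hat\varphi_j$ we have $w(\kappa u)\ge n(\kappa^{\alpha/2}|u|^\alpha-1)_+$. Also

$$
(\kappa^{\alpha/2}X-1)_++1-X\ge c(1+X),\qquad X\ge0.
$$

By (4) and (10), $|\hat\varphi_j(u)|/S(u)\le C\exp\{-cn(1+|u|^\alpha)\}$. This bounds the standard deviation. □

If $G\in\mathscr S$ and $\hat G(u)=1+O(u^j)$ at zero, then $g(0)-\int Gg=\int\nu_j[G]\,g^{(j)}$, with the Peano kernel

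$$
\nu_j[G](t)=\frac1{(j-1)!}\Big\{(-t)_+^{j-1}-\int G(s)(s-t)_+^{j-1}\,\mathrm ds\Big\}.
$$

This kernel is bounded and rapidly decreasing. For $j\le l+1$, the Peano kernel of $\varphi(s_1+\cdot)$ equals $\nu_j[G]-(-1)^j\Gamma^{(l+1-j)}$. It is supported in an interval of length $CN$ inside $J-s_1$. Therefore (8) gives

$$
\Big|g(s_1)-\int\varphi g\Big|\le\big(\|\nu_j[G]\|_{p'}+C/N\big)\|g^{(j)}\|_{L_p(J)}. \tag{11}
$$

**Lemma 3.** *For any $\rho,\eta>0$ there is a real $G$ with $\hat G\in C_c^\infty(-\rho,\rho)$, $\hat G(u)=1+O(u^l)$ and $\|\nu_l[G]\|_{p'}\le B_q\rho^{-q}+\eta$.*

**Proof.** Take a real $G_0$ with $\hat G_0\in C_c^\infty(-1,1)$ equal to $1$ near zero. For $g$ as in (3), $g(0)=\int\nu_l[G_0]g^{(l)}$, so $B_q<\infty$. By the Hahn–Banach theorem, the same functional is represented by some $\nu$ with $\|\nu\|_{p'}=B_q$. Here and below, for $p=\infty$ this means a measure and its total variation.

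The difference $\psi=\nu-\nu_l[G_0]$ has spectrum in $[-1,1]$. It is thus a function in $L_{p'}$, bounded together with all its derivatives. Take a real $\chi\in\mathscr S$ with spectrum in $[-1,1]$ and $\chi(0)=1$. As $\delta\to0$, the functions $\psi_\delta=\psi\chi(\delta\,\cdot)\in\mathscr S$ converge to $\psi$ in $L_{p'}$, since $p'<\infty$.

The kernel $G_0-(-1)^l\psi_\delta^{(l)}$ has spectrum in $[-1-\delta,1+\delta]$ and Peano kernel $\nu_l[G_0]+\psi_\delta$. It remains to dilate it: replacing $G$ by $bG(b\,\cdot)$ multiplies $\|\nu_l[G]\|_{p'}$ by $b^{-q}$. □

We now prove the upper bounds in (5).

Suppose that $T(0)<\xi<\infty$. Take $G$ from Lemma 3, and apply Lemma 2 with $s_1=s_0$ and a suitable $b<\rho$. By (11), the estimate of $\int\varphi g$ has risk at most $B_q\rho^{-q}+\eta+o(1)$ as an estimate of $g(s_0)$.

If $\xi=\infty$, we are in Case I. Moving the left endpoint of $J$ to the right enlarges the class, and can give $\xi$ any finite value. Since $\rho\to1$ as $\xi\to\infty$, the bound follows in this case too.

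Suppose that $\xi<T(0)$. Take $\xi_1$ slightly larger than $T(0)$, and put $s_1=\xi_1N$. Choose $b$ with $T(b)<\xi_1$, and apply Lemma 2 with $\hat G=1$ near zero. We estimate the functional

$$
\sum_{j=0}^{l-1}\frac{(s_0-s_1)^j}{j!}\int\varphi g^{(j)}=\sum_{j=0}^{l-1}\frac{(s_1-s_0)^j}{j!}\int\varphi^{(j)}g . \tag{12}
$$

By (11), applied to $g^{(j)}$ with order $l-j$, each $\int\varphi g^{(j)}$ differs from $g^{(j)}(s_1)$ by at most $C$. Taylor's formula and Hölder's inequality now bound the risk by

$$
A_q(s_1-s_0)^q+O(N^{l-1}).
$$

Since $l-1<q$, letting $\xi_1\downarrow T(0)$ completes the proof. □

### 4.3. Proof of the lower bounds in Theorems 1 and 2

Put $r=N$ if $\xi<T(0)$, and $r=1$ if $\xi>T(0)$. We pass to a dual problem, view its solution on the scale $r$, and use Lemma 1(ii) to locate the support or the spectrum of the limit.

*Duality.* For $g\in\mathscr S$ let $\|g\|_\circ=\max\{\mathrm e^{-m}\|g\|_\infty,\,n\|S\hat g\|_2\}$, and define

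$$
\omega=\sup\{g(s_0):g\in\mathscr S\text{ real},\ \|g^{(l)}\|_{L_p(J)}\le1,\ \|g\|_\circ\le1\}.
$$

For such $g$, both $g$ and $-g$ belong to the class. The corresponding laws of $Y$ are within $1/n$ in total variation. Averaging the two mean squared errors gives $R_*^2\ge(1-1/n)\omega^2$. It is therefore enough to bound $\omega$ from below. By Section 4.2, we also have $\omega\le Cr^q$.

Apply the Hahn–Banach theorem to the pairs $(g^{(l)}|_J,g)$, with the maximum of the two norms; for $p=\infty$ the first component is taken in $C_0(J)$. We obtain $\nu$, supported in $J$ and with $\|\nu\|_{p'}\le\omega$, such that

$$
Z(g):=g(s_0)-\int g^{(l)}\nu\quad\text{satisfies}\quad|Z(g)|\le2\omega\|g\|_\circ \tag{13}
$$

for all complex $g\in\mathscr S$. Define

$$
Z_\varepsilon(\phi)=Z\big(\phi((\cdot-s_0)/r)\big)=\phi(0)-\int\phi^{(l)}\nu_\varepsilon,\qquad\|\nu_\varepsilon\|_{p'}\le r^{-q}\omega\le C.
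$$

Along a subsequence, $\nu_\varepsilon$ has a weak-star limit $\nu_*$. Let $Z_*$ be the corresponding limit of $Z_\varepsilon$. Then

$$
\liminf r^{-q}R_*\ge\|\nu_*\|_{p'}. \tag{14}
$$

*A bound in the upper half-plane.* Fix $\kappa<1$ close to $1$, put $\delta_0=1-\kappa^{1/4}$, and let $\chi\in\mathscr S$ have spectrum in $[-\delta_0,\delta_0]$. Define $H(z)=Z_\varepsilon(\mathrm e^{\mathrm izt}\chi(t))$. This makes sense for $y\ge0$, because the support of $Z_\varepsilon$ is bounded on the left. We claim that

$$
|H(ru)|\le C(1+r|u|)^{l+1}\exp\{-w(\kappa^{1/2}u)\},\qquad u\in\mathbb R. \tag{15}
$$

For $\kappa^{1/2}|u|\le1$ this follows from $\|\nu_\varepsilon\|_{p'}\le C$. For other $u$, we have $H(ru)=Z(g)$ with

$$
g(t)=\mathrm e^{\mathrm iu(t-s_0)}\chi((t-s_0)/r).
$$

Every $u'$ in the spectrum of $g$ satisfies $|u'|\ge\kappa^{1/4}|u|>1$. Hence, by (4),

$$
\ln\{nS(u')\}\le n(1-|\kappa^{1/4}u'|^\alpha)\le n(1-|\kappa^{1/2}u|^\alpha).
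$$

Since $\|\hat g\|_2\le Cr^{1/2}$, (13) gives $|H(ru)|\le Cr^{q+1/2}\exp\{-w(\kappa^{1/2}u)\}$. This proves (15).

Fix $\delta\in(0,\delta_0]$. Convolve the distribution $\chi((\cdot-s_0)/r)Z$ with $(\delta r)^{-1}\beta(\cdot/(\delta r))$. The result is an integrable function $\psi$, supported in $J+[0,\delta r]\subset\kappa^{-1}J$, and

$$
\psi^\vee(z)=\mathrm e^{\mathrm izs_0}H(rz)\beta^\vee(\delta rz).
$$

The last factor absorbs the polynomial in (15). Lemma 1(ii) therefore gives

$$
|H(rz)\beta^\vee(\delta rz)|\le C\exp\{s_0y-Pv(z)\},\qquad y\ge0. \tag{16}
$$

*Inside the shadow.* Let $\xi<T(0)$, so that $r=N$. All the $\nu_\varepsilon$ are supported in $[-\xi-1,\infty)$. Put $z=\zeta/N$ in (16) and use Lemma 1(i). In the limit,

$$
|Z_*(\mathrm e^{\mathrm i\zeta t}\chi)\,\beta^\vee(\delta\zeta)|\le C\exp\{-(T_\kappa(0)-\xi)\operatorname{Im}\zeta\},\qquad\operatorname{Im}\zeta\ge0 .
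$$

By the Paley–Wiener theorem, the convolution of $\chi Z_*$ with $\delta^{-1}\beta(\cdot/\delta)$ vanishes to the left of $T_\kappa(0)-\xi$. Let $\delta\to0$, then vary $\chi$ over its translates, and finally let $\kappa\to1$. We find that $Z_*=0$ on $(-\infty,T(0)-\xi)$.

On this half-line, $(-1)^l\nu_*^{(l)}$ is thus the unit mass at zero, and $\nu_*$ vanishes far to the left. Hence $\nu_*(t)=(-1)^lt_+^{l-1}/(l-1)!$ there, and

$$
\|\nu_*\|_{p'}\ge A_q(T(0)-\xi)^q .
$$

*Outside the shadow.* Let $\xi>T(0)$, so that $r=1$. Fix a real $u$ with $|u|>\rho$ and $|u|\ne k$. We show that, for $\kappa$ close to $1$, $H(u)\to0$ for every admissible $\chi$. Take $\delta$ so small that $\beta^\vee(\delta u)\ne0$.

If $|u|>k$, choose $\kappa$ with $|u|>k_\kappa$. Then (16) gives $|H(u)|\le C\mathrm e^{-v(u)}\to0$.

If $\rho<|u|<k$, then $\xi<\infty$, and we choose $\kappa$ with $T_\kappa(u)>\xi$. For fixed $X>0$, (16) and Lemma 1(i) give

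$$
\limsup|H(u+\mathrm iX/N)|\le C\exp\{-(T_\kappa(u)-\xi)X\},
$$

with $C$ independent of $X$. On the support of $\nu_\varepsilon$ we have $t\ge-s_0\ge-(\xi+1)N$, so $\mathrm e^{-Xt/N}$ stays bounded there. As $\chi\in\mathscr S$, the $l$th derivative of $(\mathrm e^{-Xt/N}-1)\mathrm e^{\mathrm iut}\chi(t)$ has norm $O(1/N)$ in $L_p[-s_0,\infty)$. Thus $H(u+\mathrm iX/N)-H(u)\to0$. Letting $X\to\infty$, we again obtain $H(u)\to0$.

It follows that $Z_*$ annihilates all Schwartz functions with spectrum near $u$. So the spectrum of $Z_*$ lies in $[-\rho,\rho]\cup\{-k,k\}$. It has no isolated points. Otherwise, convolving $Z_*$ with a suitable Schwartz function would give a non-zero polynomial times $\mathrm e^{\mathrm iut}$ for some real $u$, whereas every such convolution lies in $L_{p'}$ and $p'<\infty$.

Hence $g(0)=\int g^{(l)}\nu_*$ whenever $\hat g\in C_c^\infty(\mathbb R\setminus[-\rho,\rho])$. By (3) and dilation, $\|\nu_*\|_{p'}\ge B_q\rho^{-q}$. In view of (14), this completes the proof of (5), and so of Theorems 1 and 2. □

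The same proof covers exact Fourier data on $[-\sigma,\sigma]$ when $M<\infty$ is fixed. In that case $\bar u\to1$, so the kernels $\varphi_j$ in Lemma 2 have spectrum in $[-1,1]$. For the lower bound, restrict the definition of $\omega$ to functions with $\hat g=0$ on $[-1,1]$; inequality (13) was applied only to such functions.

### 4.4. Proof of Theorem 3

(i) The bias of the estimate is a linear functional of $f$, and its variance does not depend on $f$. Choose $q''\in(\max(q,\theta),q')$, and put $L_0=\min(L,Md^{-q})$ and $M'=\sigma^{q''-q}$.

For $f\in\mathcal F_q(L_0,M',D)$, let $f_1$ vanish off $D$, and on $D$ let it equal $f$ minus its Taylor polynomial of degree $l-1$ at zero. Then $|f_1|\le A_qL_0d^q\le M$, so $f_1\in\mathcal F_q$. The function $f_2=f-f_1$ is a polynomial of degree less than $l$ on $D$. Hence $Mf_2/(M+M')\in\mathcal F_{q'}$, and the bias at $f_2$ is at most

$$
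\sigma^{q''-q-q'+o(1)}=o(\sigma^{-q}).
$$

The maximal risk on $\mathcal F_q(L_0,M',D)$ thus exceeds that on $\mathcal F_q$ by at most $o(\sigma^{-q})$. For the former class $m\sim q''\ln\sigma$ and $a\sim q''a_1$. By Theorem 1, its minimax risk is asymptotic to $A_qL_0\{(q''-\theta)a_1\}^q$. Letting $q''\uparrow q'$ proves (i).

(ii) Fix $\eta>0$. For each $q\in Q$, let $\tilde f_q$ be the estimate of Section 4.2 built for $L=M=1$. Here $N\asymp\ln\sigma$, $T(x)=(1-x^2)^{-1}$ and $\xi=\theta/q$, so no subsequences are needed. The construction does not involve $d$.

For non-integer $q$, tune it so that the approximation error on $\mathcal F_q$ is at most $(1+\eta)LR_q$. For integer $q$, use instead a fixed $G$ with $\hat G=1$ near zero. If also $q>\theta$, fix $\xi_1$ and extend the sum (12) to $j=l$. The extra term is $O(N^l)$, since $p=\infty$ and $\|\varphi\|_1\le C$. So for integer $q$ the approximation error is $O(R_q)$.

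By Lemma 2, the remaining bias of $\tilde f_q$ is $O(N^{-2}R_q)$ whenever $|f|\le M$. Its stochastic error $e_q$ has standard deviation $O(\varepsilon^c)$.

Now let $f\in\mathcal F_{q'}$ with $q'>q$, and put $q''=\min(q',\lfloor q\rfloor+1)$. Since $f$ and $D$ are bounded, the Hölder and Sobolev inequalities give $f\in\mathcal F_{q''}(C,M,D)$. The functional that $\tilde f_q$ estimates reproduces polynomials of degree $\lfloor q\rfloor$. By (11) and Taylor's formula, applied with smoothness $q''$, its approximation error is $O((N/\sigma)^{q''})$. Consequently

$$
\sup_{f\in\mathcal F_{q'}}|\mathrm E_f\tilde f_q-f(t_0)|\le R_q/\ln\sigma,\qquad q'>q. \tag{17}
$$

Define the intervals

$$
I_q=[\tilde f_q-R_q/\ln\sigma,\ \tilde f_q+R_q/\ln\sigma].
$$

Start from $\tilde f_{\max Q}$ and project it successively onto the intervals $I_q$, in decreasing order of $q$. Call the result $\tilde f$.

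Suppose that $f\in\mathcal F_q$. Just after the projection onto $I_q$, the error is at most $|\tilde f_q-f(t_0)|+R_q/\ln\sigma$. A later projection onto $I_s$, $s<q$, increases the error by at most $\operatorname{dist}(f(t_0),I_s)$. By (17), this distance is at most $|e_s|$. Therefore

$$
|\tilde f-f(t_0)|\le|\tilde f_q-f(t_0)|+\frac{R_q}{\ln\sigma}+\sum_{s\in Q,\ s<q}|e_s| .
$$

The risk of $\tilde f$ on $\mathcal F_q$ exceeds that of $\tilde f_q$ by at most $o(R_q)$. All the bounds are uniform in $L,M,d\in[\eta,1/\eta]$. Letting $\eta\to0$ slowly enough with $\varepsilon$ completes the proof. □
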